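# THE COST OF STRINGENCY IN THE BINOMIAL EMPIRICAL BAYES PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that each of $n$ unknown probabilities is observed through the number of successes in $j$ trials and is to be estimated with squared error loss. When the probabilities are drawn independently from a prior distribution, the law of the observations involves only the first $j$ moments of the prior, while the Bayes solution requires one more. The Bayes risk is therefore in general out of reach. An attainable target is the minimax risk of a statistician who is told the first $j$ moments. Cogburn [5] calls this target the *envelope*, and the least worst-case amount by which a procedure exceeds it the *excess*. A procedure attaining the excess is *stringent*. Developing an example of Robbins [14], he found a stringent solution for $j=1$, with excess asymptotic to $1/(16n)$. He took this case to be representative, and for larger $j$ suggested substituting estimated moments in the restricted minimax solution.

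We ask how large the excess is when $j>1$. Only finitely many multinomial probabilities have to be estimated and the loss is quadratic, so one expects the order $1/n$. This is correct for $j=2$ and false for every larger $j$. For $j\ge3$ let $m$ be the largest odd integer not exceeding $j$, and put

$$\gamma=\frac{m}{2(m-1)}.\tag{1.1}$$

We prove that the excess is of exact order $n^{-\gamma}$. Thus the rate deteriorates with every second trial, and the exponent tends to $1/2$:

| trials $j$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 |
|---|---|---|---|---|
| order of the excess | $n^{-1}$ | $n^{-3/4}$ | $n^{-5/8}$ | $n^{-7/12}$ |

Section 2 describes the restricted minimax solutions and proves the estimate responsible for the dependence on parity.

Section 3 treats the empirical Bayes problem. Substitution of the maximum likelihood estimate attains the order $n^{-\gamma}$, and no procedure does better. At each fixed prior the same procedure exceeds the envelope by only $O(1/n)$, so pointwise asymptotics do not detect the phenomenon.

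Section 4 shows that the excess in the multivariate, or compound, problem also has order $n^{-\gamma}$.

Section 5 considers the envelope defined by the first $k\le j$ moments, and shows that it can be attained at the rate $1/n$ if and only if $k\le2$.

The closest earlier work concerns known moments. Skibinsky [15] found the restricted minimax solution for every $j$ and bounded the difference between the envelope and the Bayes risk. Joshi [10] studied their ratio as $j\to\infty$. Li and Yang [12] determined the exponential order in $j$ of the unavoidable regret relative to the Bayes risk. With unknown moments, Chen and Lei [3] obtain regret $O_p(1/n)$ relative to the best member of a linear family of estimators. Christensen, Moon and Schorfheide [4] use a benchmark like Cogburn's in a local asymptotic theory for finitely many actions. I have found no earlier determination of the order of the excess for $j\ge3$. The method of bounding regret by the Hellinger distance between marginal laws comes from identifiable models; see Jiang and Zhang [9] and Chen and Wu [2]. For bounded normal means the regret is within a logarithmic factor of the squared distance. Here it is governed by a different power.

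**2. Restricted minimax solutions.** The number $j$ is fixed, and *we assume $j\ge3$ until Section 5*. The letter $C$ denotes positive constants depending only on $j$, and the same applies to constants implied by $O$ and $\asymp$. We use the following objects.

1. A *prior* $\pi$ on $[0,1]$, with moments $c_i$. Given $p$, the observation $X$ is binomial $(j,p)$. We write $\pi\sim\tilde\pi$ if the first $j$ moments agree, and $s(\pi)=c_{j+1}$.

2. The integrals
$$u_x=\int p^x(1-p)^{j-x}d\pi\quad(0\le x\le j),\qquad g_x=\int p^x(1-p)^{j+1-x}d\pi\quad(0\le x\le j+1).$$
Both sequences are log-convex, and $u_x=g_x+g_{x+1}$. The law of $X$ is $f_x=\binom jxu_x$, and it determines the equivalence class. We put $\mu=\min_xu_x$ and $\|d\|_f^2=\sum f_xd_x^2$.

3. *Rules* $\delta=(\delta_0,\dots,\delta_j)\in[0,1]^{j+1}$, with risk $R(p,\delta)$ and integrated risk $R^*(\pi,\delta)$. The Bayes rule is $\delta^\pi_x=g_{x+1}/u_x$, taken to be $x/j$ if $u_x=0$. With $r^*(\pi)$ the Bayes risk,
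$$R^*(\pi,\delta)=c_2+\sum_x\binom jx(u_x\delta_x^2-2g_{x+1}\delta_x)=r^*(\pi)+\|\delta-\delta^\pi\|_f^2.\tag{2.1}$$

4. The *envelope* $r(\pi)=\inf_\delta\sup_{\tilde\pi\sim\pi}R^*(\tilde\pi,\delta)$. We call $\pi$ *least favorable* if $R^*(\tilde\pi,\delta^\pi)\le r^*(\pi)$ for all $\tilde\pi\sim\pi$. In that case $r(\pi)=r^*(\pi)$, and $\delta^\pi$ is a restricted minimax solution for the class.

5. The difference $\Delta\delta=\sum_x(-1)^{j-x}\binom jx\delta_x$, and $\lambda=\lambda(\pi)=\Delta\delta^\pi$.

If $\tilde\pi\sim\pi$ and $z=s(\tilde\pi)-s(\pi)$, then

$$\tilde g_x-g_x=(-1)^{j+1-x}z,\qquad R^*(\tilde\pi,\delta)-R^*(\pi,\delta)=-2z\,\Delta\delta.\tag{2.2}$$

The first lemma is in substance Skibinsky's solution [15].

LEMMA 2.1. *Every class contains a least favorable prior. A prior $\pi$ is least favorable if and only if*

$$(s(\tilde\pi)-s(\pi))\lambda\ge0\quad\text{for all }\tilde\pi\sim\pi.\tag{2.3}$$

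*When $\lambda\ne0$, this holds if and only if there is a polynomial*

$$W(p)=(\operatorname{sgn}\lambda)\prod_{i=1}^{j+1}(p-t_i),\qquad t_i\in[0,1],$$

*which is nonnegative on $[0,1]$ and satisfies $\int W\,d\pi=0$.*

We call such a $W$ a *certificate* for $\pi$.

PROOF. Criterion (2.3) follows from (2.2). If $\mu=0$, the class consists of one distribution on $\{0,1\}$. Otherwise $s$ ranges over a compact interval on the class, and by (2.2) $\lambda$ is an increasing affine function of $s$. Choosing the point of the interval nearest to the zero of this function gives (2.3).

A certificate gives $0\le\int W\,d(\tilde\pi-\pi)=(\operatorname{sgn}\lambda)(s(\tilde\pi)-s(\pi))$, which is (2.3). For the converse we use the following classical facts ([11], Chapters II and IV). Count each atom in $(0,1)$ twice and each atom at an endpoint once. A boundary point $(c_1,\dots,c_j)$ of the moment space has a unique representing distribution, which has finite support of count at most $j$. At an interior point, the minimum and maximum of $c_{j+1}$ are each attained by a unique distribution, which has finite support of count $j+1$. The maximizer has an atom at 1 and the minimizer does not.

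By (2.3), $\pi$ minimizes $s$ if $\lambda>0$ and maximizes it if $\lambda<0$. Form $W$ from a factor $(p-a)^2$ for each interior atom $a$, a factor $p$ for an atom at 0, and a factor $1-p$ for an atom at 1. In the boundary case, add factors $p$ and $1-p$ to obtain the required degree and sign. ∎

The coefficients of a certificate measure how sensitive the least favorable value of $s$ is to the law of $X$. The next lemma bounds them.

LEMMA 2.2. *Let $\mu>0$, and let $W=\sum_{x=0}^{j+1}W_xp^x(1-p)^{j+1-x}$ be a certificate for $\pi$. Then $|W_x|\le1$ and*

$$\sum_xg_xW_x^2\le C\mu^{2/m}.\tag{2.4}$$

PROOF. Since $p-t=(1-t)p-t(1-p)$, the number $|W_x|$ is the probability of exactly $x$ successes in independent trials with failure probabilities $t_1,\dots,t_{j+1}$. The left side of (2.4) is $\int K\,d\pi$, where
$$K(a)=\sum_x W_x^2a^x(1-a)^{j+1-x}.$$

The prior is supported on the roots of $W$. At an atom $a\in\{0,1\}$ we have $K(a)=W(a)^2=0$. An interior atom $a$ occurs at least twice among the $t_i$. If $t$ is any of the remaining $j-1$ roots, consideration of these three trials gives
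$$|W_0|\le a^2t,\qquad|W_1|\le a^2+2at,\qquad|W_2|\le2a+t.$$
Hence

$$K(a)\le Ca^2(a+t).\tag{2.5}$$

By this bound and its reflection, $K(a)\le Ca^2(1-a)^2$ at every atom. Jensen's inequality then gives
$$\int K\,d\pi\le C\Big(\int p^m(1-p)^m d\pi\Big)^{2/m}\le Cu_x^{2/m}\qquad\text{whenever }\max(x,j-x)\le m.$$
This proves (2.4) unless $j$ is even and $\mu$ equals $u_0$ or $u_j$.

The reflection $p\mapsto1-p$ carries certificates to certificates. We may therefore assume that $j$ is even and $\mu=u_j=c_j$. Put $\rho=u_j/u_{j-1}\le1$. We claim that $t$ in (2.5) can always be chosen with $t\le2^j\rho$.

If $\lambda>0$, then $W$ is negative on $p<0$, because its degree is odd. Hence $W(0)=0$, and we take $t=0$.

If $\lambda<0$, then $\delta^\pi$ is not constant, so $\pi$ has at least two atoms. Let $a_1<a_2$ be the two smallest. The numbers $y_x=\delta_x^\pi-a_1$ are nonnegative and nondecreasing, and
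$$u_{j-1}y_{j-1}=\int(p-a_1)p^{j-1}(1-p)\,d\pi\le a_2^{-1}\int(p-a_1)p^j\,d\pi=u_jy_j/a_2.$$
Consequently
$$0>\lambda=\Delta y\ge y_j-2^jy_{j-1}\ge y_j(1-2^j\rho/a_2),$$
so $a_2<2^j\rho$. One of $a_1,a_2$ differs from $a$ and serves as $t$. This proves the claim.

Log-convexity of the moments gives $c_3/c_2\le c_j/c_{j-1}\le\rho$. Also $c_m=u_{j-1}+u_j\le2\mu/\rho$. Therefore
$$\int K\,d\pi\le C(c_3+\rho c_2)\le C\rho c_2\le C\rho\,c_m^{2/m}\le C\rho^{1-2/m}\mu^{2/m}\le C\mu^{2/m}.\qquad∎$$

**3. The empirical Bayes problem.** Let $(p_i,X_i)$, $1\le i\le n$, be independent copies of $(p,X)$. We are to estimate $p_n$. By convexity of the loss we need consider only nonrandomized procedures with values in $[0,1]$. Such a procedure is a rule $\hat\delta$, computed from $X_1,\dots,X_{n-1}$ and applied to $X_n$. The excess is

$$e_n^*=\inf_{\hat\delta}\sup_\pi\{E_\pi R^*(\pi,\hat\delta)-r(\pi)\}.\tag{3.1}$$

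This agrees with the definition in [5], since by Lemma 2.1 each restricted problem has a value.

We first bound the cost of using the restricted minimax solution for the wrong class. Write $H^2(f,f')=\sum_x(\sqrt{f_x}-\sqrt{f'_x})^2$. Primes indicate quantities belonging to $\pi'$.

THEOREM 3.1. *Let $\pi,\pi'$ be least favorable, with Bayes rules $\delta,\delta'$. Put $h=H(f,f')$ and $D=\sup_{\tilde\pi\sim\pi}R^*(\tilde\pi,\delta')-r(\pi)$. Then*

$$\|\delta'-\delta\|_f^2\le D\le C\min\{\mu+h^2,\ h^2\mu^{2/m-1}\}\le Ch^{2\gamma},\tag{3.2}$$

*the second entry of the minimum being omitted when $\mu=0$.*

PROOF. The first inequality follows from (2.1) on taking $\tilde\pi=\pi$. For the last, use the first entry when $\mu\le h^{2\gamma}$ and the second otherwise, noting that $2+2\gamma(2/m-1)=2\gamma$.

For the middle inequality, let $u_{x_0}=\mu$. The sequence $u_x$ is nonincreasing up to $x_0$ and nondecreasing afterwards. Put $v_x=\min(u_{x-1},u_x)$, with $v_0=u_0$ and $v_{j+1}=u_j$. Define $T$ and $\xi_0,\dots,\xi_{j+1}$ by

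$$g'_x-g_x=(-1)^{j+1-x}T+\xi_x,\qquad\xi_{x_0+1}=0.\tag{3.3}$$

Then $\xi_x+\xi_{x+1}=u'_x-u_x$, and $|u'_x-u_x|\le2h\sqrt{u_x}+h^2$. Solving outward from $x_0+1$ and using the monotonicity of $u$ on each side, we find

$$|\xi_x|\le C(h\sqrt{v_x}+h^2).\tag{3.4}$$

With $d=\delta'-\delta$, it follows that

$$u_xd_x=g'_{x+1}-g_{x+1}-\delta'_x(u'_x-u_x)=(-1)^{j-x}T+O(h\sqrt{u_x}+h^2).\tag{3.5}$$

Now $|T|\le\max(u_{x_0},u'_{x_0})\le2\mu+2h^2$ and $|d_x|\le1$. Multiplying (3.5) by $d_x$ gives
$$u_xd_x^2\le C(\mu+h^2)+Ch\sqrt{u_x}\,|d_x|,$$
whence $\|d\|_f^2\le C(\mu+h^2)$. This argument has not used that $\pi$ is least favorable, so it applies to every $\tilde\pi\sim\pi$. Since $r(\pi)\ge r^*(\tilde\pi)$, (2.1) yields $D\le C(\mu+h^2)$.

It remains to prove $D\le Ch^2\mu^{2/m-1}$. By the preceding bound we may assume $\mu>4h^2$. Then $u_x/4\le u'_x\le9u_x/4$, and the terms $h^2$ in (3.4) and (3.5) may be dropped. We shall use the inequality

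$$v_x\le2g_x+\mu.\tag{3.6}$$

For $x=x_0$ or $x_0+1$ it holds because $v_x=\mu$. If $x<x_0$, then $u_x\ge u_{x+1}$ gives $g_x\ge g_{x+2}$. Hence $g_{x+1}\le(g_xg_{x+2})^{1/2}\le g_x$, and $v_x=u_x\le2g_x$. The case $x>x_0+1$ is symmetric. The same reasoning proves (3.6) for $\pi'$.

Put $\beta=h\mu^{1/m}$, so that $h\sqrt\mu\le\beta$. If $W$ is a certificate for either $\pi$ or $\pi'$, then (3.4), (3.6), the comparability of $u$ and $u'$, and Lemma 2.2 give
$$\Big|\sum_xW_x\xi_x\Big|\le C\beta.$$
Moreover, $\sum_x(-1)^{j+1-x}W_x$ is the leading coefficient of $W$. Let $\tilde\pi\sim\pi$ and $z=s(\tilde\pi)-s(\pi)$. A certificate for $\pi$ has nonnegative integral against $\pi'-\pi$, and a certificate for $\pi'$ has nonnegative integral against $\tilde\pi-\pi'$. By (2.2) and (3.3), therefore,

$$T\operatorname{sgn}\lambda\ge-C_1\beta,\qquad(z-T)\operatorname{sgn}\lambda'\ge-C_1\beta,\tag{3.7}$$

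where $C_1$ depends only on $j$. Each inequality is trivially true when the corresponding sign is zero. Also, by (3.5),

$$\lambda'-\lambda=AT+O(\beta/\mu),\qquad A=\sum_x\binom jxu_x^{-1}\in[1/\mu,\,2^j/\mu].\tag{3.8}$$

If $|T|>C_1\beta$, then (3.7) with $z=0$ gives $T\lambda\ge0\ge T\lambda'$. Thus $T(\lambda'-\lambda)\le0$, and (3.8) forces $|T|\le C\beta$. So $|T|\le C\beta$ in every case, and (3.5) and (3.8) give
$$\|d\|_f^2\le C\beta^2/\mu,\qquad|\lambda'-\lambda|\le C\beta/\mu.$$

Finally, by (2.1) and (2.2),
$$R^*(\tilde\pi,\delta')-r(\pi)=\|d\|_f^2-2z\lambda'.$$
If $z\lambda'<0$, the second inequality in (3.7) shows that $|z|\le C\beta$. Since $z\lambda\ge0$ by (2.3), we then have $-z\lambda'\le z(\lambda-\lambda')\le C\beta^2/\mu$. Hence $D\le C\beta^2/\mu$, as required. ∎

Given a sample, define the *substitution rule* as follows. Maximize the likelihood over all priors, replace the maximizer by a least favorable member of its class, and take the Bayes rule of that member.

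THEOREM 3.2. *For $n\ge2$, the substitution rule $\hat\delta$ based on $X_1,\dots,X_{n-1}$ satisfies*
$$E_\pi\sup_{\tilde\pi\sim\pi}R^*(\tilde\pi,\hat\delta)-r(\pi)\le Cn^{-\gamma}\qquad\text{for all }\pi.$$
*For each fixed $\pi$, the left side is at most $C(\pi)/n$ with $C(\pi)<\infty$.*

PROOF. Let $\bar f$ be the empirical law and $\hat f$ the fitted law. The Kullback–Leibler divergence satisfies $H^2\le\mathrm{KL}\le\chi^2$, and $\mathrm{KL}(\bar f\|\hat f)\le\mathrm{KL}(\bar f\|f)$. By the triangle inequality,

$$H^2(\hat f,f)\le4\sum_{f_x>0}(\bar f_x-f_x)^2/f_x.\tag{3.9}$$

The right side has expectation at most $4j/(n-1)$. The first assertion follows from (3.2) and Jensen's inequality. For the second, use the first entry of the minimum in (3.2) if $\mu=0$, and the second entry otherwise. ∎

The lower bound uses Le Cam's two-point argument in the following form.

LEMMA 3.1. *Let $\pi_0,\pi_1$, depending on $n$, be priors at which the envelope equals the Bayes risk, and suppose their marginal laws satisfy $H^2(f^0,f^1)=O(1/n)$. Then, for each $x$ and all large $n$, the excess is at least*
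$$C^{-1}\min(f_x^0,f_x^1)\,(\delta_x^{\pi_0}-\delta_x^{\pi_1})^2.$$

PROOF. By (2.1), the risk of $\hat\delta$ at $\pi_i$ exceeds the envelope by at least $f_x^iE_i(\hat\delta_x-\delta_x^{\pi_i})^2$. Let $P_i$ be the law of $(X_1,\dots,X_{n-1})$. The two expectations have sum at least $\frac12(\delta_x^{\pi_0}-\delta_x^{\pi_1})^2\sum\min(P_0,P_1)$. Finally $\sum\min(P_0,P_1)\ge\frac12(1-H^2/2)^{2(n-1)}$, which is bounded away from zero. ∎

The idea of the construction is simplest for $j=3$. Let nearly all the $p_i$ equal $\epsilon=n^{-1/4}$, and let a fraction $w\epsilon^3$ equal a fixed $b$. The two kinds contribute comparably to the event $X=3$, so the proper estimate on that event depends on $b$. The frequency of $X=3$ reveals $wb^3$. The exact probability of $X=2$ would then reveal $wb^2$, and so $b$. But the standard error of the frequency of $X=2$ has order $\epsilon n^{-1/2}=\epsilon^3$, which is enough to obscure $wb^2$.

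THEOREM 3.3. *As $n\to\infty$, $e_n^*\asymp n^{-\gamma}$.*

PROOF. Only the lower bound remains. Put $l=(m-1)/2$. Consider measures $\nu$ with positive masses $w_1,\dots,w_l$ at distinct points $b_1,\dots,b_l$ of $(\frac12,1)$, and write $M_q=\int p^qd\nu$. The map $(w,b)\mapsto(M_3,\dots,M_{m+1})$ has nonsingular $2l\times2l$ Jacobian. Indeed, a linear relation among its rows would give a nonzero polynomial $p^3Q(p)$, with $\deg Q\le2l-1$, having a double zero at each of $b_1,\dots,b_l$. By the inverse function theorem we can fix two such measures $\nu_0,\nu_1$ which agree in $M_3,\dots,M_m$, have $M_m>2$, and differ in $M_{m+1}$. The numbers
$$\alpha_i=M_{m+1}(\nu_i)/(1+M_m),\qquad i=0,1,$$
are distinct and exceed $1/3$.

Let $\langle a\rangle$ denote unit mass at $a$. For large $n$ put $\epsilon=n^{-1/(2m-2)}$ and

$$\sigma_i=(1-\epsilon^mM_0(\nu_i))\langle\epsilon\rangle+\epsilon^m\nu_i,\qquad U_x^i=\int p^x(1-p)^{m-x}d\sigma_i.\tag{3.10}$$

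Then $U_x^i\asymp\epsilon^x$ for $0\le x\le m$. The difference $U_x^1-U_x^0$ is $O(\epsilon^m)$ for $x\le2$. By the agreement of moments it is $O(\epsilon^{m+x})$ for $3\le x\le m$. Hence

$$\sum_x(U_x^1-U_x^0)^2/U_x^0=O(\epsilon^{2m-2})=O(1/n).\tag{3.11}$$

The Bayes rule of $\sigma_i$ for $m$ trials tends to 0 at each $x<m$, and to $\alpha_i$ at $x=m$. Let $V_i$ be the product of $(p-a)^2$ over the $l+1$ atoms $a$ of $\sigma_i$. It is monic of degree $m+1$.

If $j=m$, take $\pi_i=\sigma_i$. Then $\lambda(\pi_i)\to\alpha_i>0$, so $V_i$ is a certificate for large $n$.

If $j=m+1$, take
$$\pi_i(dp)=\tfrac12(1-p)^{-1}\sigma_i(dp)+\kappa_i\langle1\rangle,$$
where $\kappa_i\to\frac12$ makes the total mass one. For $x\le m$ we have $u_x=U_x^i/2$, and the Bayes rule at $x$ is that of $\sigma_i$ for $m$ trials. At $x=j$ the Bayes rule tends to 1, while the two values of $u_j$ tend to $\frac12$ and differ by $O(\epsilon^m)$. Thus $\lambda(\pi_i)\to1-j\alpha_i<0$, so $(1-p)V_i$ is a certificate for large $n$.

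In both cases $\pi_0,\pi_1$ are least favorable, and (3.11) gives $H^2(f^0,f^1)=O(1/n)$. Lemma 3.1 with $x=m$ yields $e_n^*\ge C^{-1}\epsilon^m=C^{-1}n^{-\gamma}$. ∎

The same pairs show that the exponent $2\gamma$ in (3.2) cannot be increased.

**4. The multivariate problem.** Now $\theta=(p_1,\dots,p_n)$ is fixed, the $X_i$ are independent binomial $(j,p_i)$, and all coordinates are to be estimated. Let $R_n(\theta,\delta^{(n)})$ be the average of the $n$ mean squared errors of a procedure $\delta^{(n)}$. Let $\tau\theta$ be the empirical distribution of the coordinates, and write $\theta'\sim\theta$ when $\tau\theta'\sim\tau\theta$. The envelope and excess defined in [5] are
$$r_n(\theta)=\inf_{\delta^{(n)}}\sup_{\theta'\sim\theta}R_n(\theta',\delta^{(n)}),\qquad e_n=\inf_{\delta^{(n)}}\sup_\theta\{R_n(\theta,\delta^{(n)})-r_n(\theta)\}.$$
Applying a restricted minimax rule to each coordinate shows that $r_n(\theta)\le r(\tau\theta)$. Two lemmas supply enough of a converse for our purpose. The first uses a familiar perturbation of polynomials with real roots; compare Arnol'd [1].

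LEMMA 4.1. *If $\pi\sim\tau\theta$, there is a $\theta'\sim\theta$ with $|s(\tau\theta')-s(\pi)|\le(j+2)/n$.*

PROOF. Choose $\theta'$ in the compact class of $\theta$ to minimize $|z|$, where $z=s(\tau\theta')-s(\pi)$. We may suppose $|z|>(j+1)/n$.

Let $P$ be a monic polynomial whose roots are $j+1$ of the coordinates of $\theta'$. Suppose that $P+\eta$ has all its roots in $[0,1]$ for arbitrarily small $\eta$ of the sign of $z$. By Newton's identities, substituting the new roots for the old preserves the first $j$ power sums and changes $z$ by $-(j+1)\eta/n$. This contradicts minimality, so no such $P$ exists.

In particular, $\theta'$ cannot have $j+1$ distinct values in $(0,1)$. Hence at most $j+2$ coordinates have values which are not repeated. We next find a polynomial $W$ of degree $j+1$, with leading coefficient $\operatorname{sgn}z$ and $0\le W\le1$ on $[0,1]$, which vanishes at every repeated value. Below, $Q_q$ denotes a suitable monic polynomial of degree $q$ with roots in $[0,1]$.

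(a) Let $j=2q-1$ and $z>0$. Repeated values $t_0<\dots<t_q$ would give the forbidden polynomial $P=(p-t_0)(p-t_q)\prod_{0<i<q}(p-t_i)^2$, since $P+\eta$ has two roots in each of the $q$ gaps. So there are at most $q$ repeated values, and we take $W=Q_q^2$.

(b) Let $j=2q-1$ and $z<0$. Distinct repeated values $t_1,\dots,t_q$ in $(0,1)$ would give the forbidden polynomial $\prod(p-t_i)^2$. We take $W=p(1-p)Q_{q-1}^2$.

(c) Let $j=2q$ and $z>0$. Repeated values $0<t_0<\dots<t_q$ would give the forbidden polynomial $P=(p-t_q)\prod_{i<q}(p-t_i)^2$, since $P+\eta$ has two roots in each gap and one in $(0,t_0)$. We take $W=pQ_q^2$.

(d) Let $j=2q$ and $z<0$. The reflection of (c) gives $W=(1-p)Q_q^2$.

In each case $|z|=\int W\,d(\tau\theta'-\pi)\le\int W\,d\tau\theta'\le(j+2)/n$. ∎

The second lemma compares coordinatewise rules with permutation invariant ones, a theme of Hannan and Robbins [8] and Greenshtein and Ritov [7].

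LEMMA 4.2. *For $n\ge2$ and all $\theta$, $r_n(\theta)\ge r(\tau\theta)-Cn^{-1}\log n$.*

PROOF. Apply Lemma 4.1 with $\pi$ least favorable. By (2.2),
$$r(\tau\theta)=r^*(\pi)\le R^*(\pi,\delta^{\tau\theta'})\le r^*(\tau\theta')+C/n.$$
Let $(p_1,\dots,p_n)$ be a uniformly random permutation of $\theta'$, and write $X^{(n)}=(X_1,\dots,X_n)$. The Bayes risk for this prior is at most $r_n(\theta)$. It equals $r^*(\tau\theta')-G$, where
$$G=E\{E(p_1\mid X^{(n)})-E(p_1\mid X_1)\}^2.$$

Let $Y_i$ be one further trial with success probability $p_i$, and put $Z_i=(X_i,Y_i)$. The two conditional means in $G$ are conditional probabilities of $Y_1=1$. Writing $S$ for Shannon entropy, Pinsker's inequality gives $2G\le S(Y_1\mid X_1)-S(Y_1\mid X^{(n)})$. By exchangeability and subadditivity,
$$nS(Y_1\mid X^{(n)})\ge S(Y^{(n)}\mid X^{(n)})\ge S(Z^{(n)})-nS(X_1).$$
Thus $2nG\le nS(Z_1)-S(Z^{(n)})$.

The $Z_i$ take at most $N=2j+2$ values. Given their empirical law $\bar q$, the vector $Z^{(n)}$ is uniform on a set of at least $(n+1)^{-N}e^{nS(\bar q)}$ points ([6], Theorem 11.1.3). With $q=E\bar q$ the law of $Z_1$, we have $S(q)-ES(\bar q)=E\,\mathrm{KL}(\bar q\|q)$, and so
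$$2nG\le N\log(n+1)+nE\,\mathrm{KL}(\bar q\|q).$$
The law of $\bar q$ is unaffected by the permutation, so each count is distributed as a sum of independent indicators. Hence $E\,\mathrm{KL}(\bar q\|q)\le E\chi^2(\bar q\|q)\le N/n$, and the lemma follows. ∎

THEOREM 4.1. *As $n\to\infty$, $e_n\asymp n^{-\gamma}$.*

PROOF. We first show $e_n^*\le e_n$. This is the conclusion of Theorem 3.2 of [5]. Its hypotheses fail here, so we argue directly; compare [13]. Suppose a procedure has $R_n\le r_n+\eta$, and hence $R_n\le r\circ\tau+\eta$. Averaging over permutations preserves the latter bound and makes the procedure invariant. If the $p_i$ are then drawn independently from $\pi$, its last coordinate has risk at most $Er(\tau\theta)+\eta$. Now $r$ is the maximum of the continuous concave function $r^*$ over a class. It is therefore an upper semicontinuous concave function of $f$, and $Er(\tau\theta)\le r(\pi)$. Thus $e_n^*\le e_n$, and Theorem 3.3 gives the lower bound.

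For the upper bound, by Lemma 4.2 and $\gamma<1$, it suffices to find a procedure with $R_n\le r\circ\tau+Cn^{-\gamma}$. Divide the indices uniformly at random into sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. On each set $J$, use the substitution rule $\hat\delta$ computed from the other set.

Put $\pi=\tau\theta$, let $\delta$ be the Bayes rule of a least favorable member of its class, and let $\pi_J$ be the empirical distribution of the $p_i$ with $i\in J$. The average risk on $J$ is $ER^*(\pi_J,\hat\delta)$.

In sampling without replacement from numbers in $[0,1]$, the variance of the sample mean is at most the population mean divided by the sample size. Consequently $u_x(\pi_J)$ and $g_{x+1}(\pi_J)$ are unbiased for $u_x$ and $g_{x+1}$, with variances at most $Cu_x/n$. Conditioning on the division shows likewise that the frequency of $x$ outside $J$ has mean $f_x$ and variance at most $Cf_x/n$. By (3.9) and (3.2),
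$$ER^*(\pi,\hat\delta)\le r(\pi)+Cn^{-\gamma},\qquad E\|\hat\delta-\delta\|_f^2\le Cn^{-\gamma}.$$
Since $ER^*(\pi_J,\delta)=R^*(\pi,\delta)$, formula (2.1) and the Schwarz inequality give
$$\begin{aligned}E\{R^*(\pi_J,\hat\delta)-R^*(\pi,\hat\delta)\}&\le C\sum_xE\Big[|\hat\delta_x-\delta_x|\big(|u_x(\pi_J)-u_x|+|g_{x+1}(\pi_J)-g_{x+1}|\big)\Big]\\&\le Cn^{-1/2}\big(E\|\hat\delta-\delta\|_f^2\big)^{1/2}\le Cn^{-\gamma}.\end{aligned}$$
This proves the upper bound. ∎

**5. Coarser equivalences.** One may try to recover the order $1/n$ by accepting a higher envelope. For $1\le k\le j$, let $e_{n,k}^*$ be the excess (3.1) when priors are identified if their first $k$ moments agree. The envelope is nonincreasing in $k$, so
$$e_{n,1}^*\le\dots\le e_{n,j}^*=e_n^*.$$
Lemma 3.1 applies to each of these envelopes. We now allow any $j\ge1$.

THEOREM 5.1. *If $k\le\min(2,j)$, then $e_{n,k}^*\asymp1/n$. If $3\le k\le j$ and $k$ is odd, then for large $n$*

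$$e_{n,k}^*\ge C^{-1}n^{-j/(j+k-2)}.\tag{5.1}$$

*In particular, $ne_{n,k}^*\to\infty$ whenever $3\le k\le j$.*

PROOF. A beta prior with parameters $a$ and $\sqrt j-a$ has Bayes rule $(x+a)/(j+\sqrt j)$, whose risk is affine in $p$. The prior is therefore least favorable for $k=1$. Lemma 3.1, applied to two such priors with means $\frac12$ and $\frac12+n^{-1/2}$, gives $e_{n,1}^*\ge1/(Cn)$.

The upper bound for $j=1$ is (4.6) of [5], so let $j\ge2$ and $k=2$. A rule which is affine in $x$ has risk

$$R(p,\delta)=\delta_0^2(1-p)^2+(1-\delta_j)^2p^2+\{(\delta_j-\delta_0)^2/j-2\delta_0(1-\delta_j)\}p(1-p),\tag{5.2}$$

so its integrated risk is constant on each class. Each class contains a beta distribution, a point mass, or a distribution on $\{0,1\}$. Such a prior has an affine Bayes rule, which is thus restricted minimax. Let $\delta,\delta'$ be these rules for the classes of two priors $\pi,\pi'$, and put $d=\delta'-\delta$ and $h=H(f,f')$. As $\|d\|_f^2$ also depends on only two moments, (2.1) gives
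$$R^*(\pi,\delta')-R^*(\pi,\delta)=\|d\|_f^2\ge j^{-1}\{(1-c_1)d_0^2+c_1d_j^2\}.$$

The integrals of $(1-p)^2$, $2p(1-p)$ and $p^2$ form the law of the number of successes in two trials. This law is obtained from $f$ by a randomization not depending on the prior, so its versions under $\pi$ and $\pi'$ are within Hellinger distance $h$. Since $R^*(\pi',\delta')\le R^*(\pi',\delta)$, (5.2) gives
$$\begin{aligned}\|d\|_f^2&\le\int\{R(p,\delta')-R(p,\delta)\}\,d(\pi-\pi')\\&\le Ch\big(|d_0|\sqrt{1-c_1}+|d_j|\sqrt{c_1}\big)+Ch^2\le Ch\|d\|_f+Ch^2.\end{aligned}$$
Thus $\|d\|_f^2\le Ch^2$. Taking $\pi'$ to be a maximum likelihood estimate and using (3.9), we obtain $e_{n,2}^*\le C/n$.

For (5.1) we modify the construction in Theorem 3.3. The same Jacobian argument gives measures $\nu_0,\nu_1$, each with $(k-1)/2$ atoms in $(\frac12,1)$, which agree in $M_{j-k+3},\dots,M_j$ and differ in $M_{j+1}$. Put
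$$\epsilon=n^{-1/(j+k-2)},\qquad\pi_i=(1-\epsilon^jM_0(\nu_i))\langle\epsilon\rangle+\epsilon^j\nu_i.$$
Then $f_x^i\asymp\epsilon^x$. The difference $f_x^1-f_x^0$ is $O(\epsilon^j)$ for $x\le j-k+2$ and $O(\epsilon^{j+x})$ otherwise. Hence $H^2(f^0,f^1)=O(\epsilon^{j+k-2})=O(1/n)$. The Bayes rule tends to 0 at $x<j$ and to $\alpha_i=M_{j+1}(\nu_i)/(1+M_j)$ at $x=j$. Here $0<\alpha_i<b$, where $b$ is the largest atom of $\nu_i$.

It remains to check that $\pi_i$ is least favorable given $k$ moments. The polynomial $R(p,\delta^{\pi_i})$ converges coefficientwise to $p^2+\alpha_i^2p^j-2\alpha_ip^{j+1}$. Take its divided difference at the $k+2$ nodes consisting of $p$ and of each atom of $\pi_i$ counted twice. Uniformly for $p\in[0,1]$, this tends to
$$\alpha_i^2B_{j-k-1}-2\alpha_iB_{j-k},$$
where $B_q$ is the complete homogeneous symmetric polynomial of degree $q$ in the limiting nodes, and $B_{-1}=0$. Since $B_q\ge bB_{q-1}$ and $B_q\ge b^q$, the limit is at most $-\alpha_ib^{j-k}<0$.

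For large $n$, therefore, $R(p,\delta^{\pi_i})$ is bounded above on $[0,1]$ by its Hermite interpolant at the doubled atoms, with equality on the support of $\pi_i$. The interpolant has degree at most $k$, so its integral is constant on the class and equals $r^*(\pi_i)$. Thus $\pi_i$ is least favorable, and Lemma 3.1 with $x=j$ gives (5.1). The last assertion follows from the case $k=3$ and monotonicity in $k$. ∎

For odd $k=j$, the bound (5.1) is sharp by Theorem 3.3. The exact order of $e_{n,k}^*$ for $3\le k<j$ is not determined here, nor are the best constants in Theorems 3.3 and 4.1.
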